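# The Computational Price of Overlap in Global Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Global balancing reweights a training sample so that every binary feature, viewed as a treatment, balances all the others. With one treatment this is a convex problem. With all of them it is not, and the weights are computed by local search without a guarantee. We ask how much computation global balancing requires, and find that the answer is governed by overlap. Suppose that some weights on $n$ samples have maximum covariate imbalance $\theta$ and leave mass at least $\tau$ in both arms of each of $p$ features. We give a randomized algorithm that reaches imbalance $\theta+\epsilon$ in time $n^{O(K)}\,\mathrm{poly}(p,1/\epsilon,1/\tau)$, where
$$K=\epsilon^{-2}\log\left(1+\epsilon/\sqrt\tau\right).$$
Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every small $\epsilon$ and every $\tau\le 1/4$, even when $\theta=0$. The problem is therefore polynomial at fixed accuracy and overlap, and quasi-polynomial at overlap $1/n$. Deciding whether exact balance is possible is complete for the existential theory of the reals.

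## 1. Introduction

A predictor that exploits correlations among its features can fail when those correlations change. Kuang, Xiong, Cui, Athey and Li (2018) proposed to remove them before fitting. Their global balancing regularizer treats each binary feature in turn as a treatment, and seeks one vector of sample weights under which the other features have equal means in both arms. They show that such weights exist when all $2^p$ feature patterns are observed. Otherwise they search for weights by gradient steps.

Suppose that good weights exist for the sample at hand. Can they be found? Prescribing the weighted mean of every feature would turn the question into a linear program. The regularizer, however, leaves these means free. It also divides by the mass of each arm, so a rare feature must be balanced as accurately as a common one.

In this paper we determine the cost of these two properties. Let $\epsilon$ be the accuracy and $\tau$ the smallest mass of an arm. The optimal exponent of the running time has order
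$$K(\epsilon,\tau)=\frac{1}{\epsilon^{2}}\log\Big(1+\frac{\epsilon}{\sqrt\tau}\Big)\asymp
\begin{cases}1/(\epsilon\sqrt\tau), & \tau\ge\epsilon^2,\\[2pt] \epsilon^{-2}\log(2\epsilon^2/\tau), & \tau\le\epsilon^2.\end{cases}$$
Both the algorithm and the hard instances change character at $\tau=\epsilon^2$.

Our contributions are the following.

- We give an algorithm with exponent $O(K)$ for the maximum covariate imbalance (Theorem 3). The base of the exponential is the ratio of the sample size to the effective sample size. A variant handles the global balancing regularizer itself (Proposition 4).
- We prove a matching conditional lower bound in both regimes (Theorem 8), and a tight quasi-polynomial bound when overlap vanishes (Corollary 9).
- We prove that exact global balancing is $\exists\mathbb R$-complete, and in particular NP-hard (Theorem 10).

Section 2 discusses earlier work, Section 3 states the problem and the algorithm, and Section 4 analyzes them. Section 5 treats implementation and extensions, and Section 6 concludes. The longer proofs are in the appendices.

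## 2. Related Work

We draw on work in variable balancing, nonconvex reweighting and hardness of approximation.

Hainmueller (2012) and Zubizarreta (2015) compute balancing weights for one treatment by convex optimization. Kuang et al. (2018) introduced the objects studied here, and Kuang et al. (2020) developed a related decorrelation regularizer. We know of no earlier approximation scheme or hardness result specific to global balancing.

The best general method we know for such constraints is the sampling technique of Lipton et al. (2003), extended to polynomial systems by Deligkas et al. (2022). Here it enumerates multisets of $O((\epsilon\tau)^{-2}\log p)$ rows. Its running time is quasi-polynomial even for fixed $\epsilon$ and $\tau$, whereas ours is polynomial. Hopkins et al. (2020) use multiplicative weights to approximate, within a constant factor, the smallest top eigenvalue of a weighted covariance matrix with a free mean. That objective is one-sided and has no normalization by arm masses.

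Our algorithm uses the relative entropy potential of multiplicative weights (Arora et al., 2012), with restarts in the spirit of Schöning (1999). Random linear tilts that reduce covariance come from stochastic localization (Eldan, 2020). Barak et al. (2017) use related reweightings to round sum-of-squares relaxations. Our small steps are of this kind, and we add occasional large jumps to handle rare features.

On the hardness side, Braverman et al. (2015) proved a quasi-polynomial lower bound for the best approximate Nash equilibrium. Their result motivates ours, in which rare features play the role of a mixed strategy. We use the conflict graph of Feige et al. (1996), and a random support argument like that of Austrin and Håstad (2011). Ibeling et al. (2024) prove $\exists\mathbb R$-completeness for logics of probabilistic independence, where the input specifies the constraints. In our problem all pairs must be independent, and only the support is given.

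## 3. Problem and Our Algorithm

We first fix the balancing criteria and then describe the updates.

### 3.1 Problem Formulation

Let $\mathbf X\in\{0,1\}^{n\times p}$ have columns $X_1,\dots,X_p$, regarded as functions of the row. Weights $W$ are nonnegative and sum to one, and $\mathbb E_W$ denotes the weighted mean. Put $\Gamma_{jj}=0$, and for $j\ne k$ put
$$\Gamma_{jk}(W)=\mathbb E_W[X_k\mid X_j=1]-\mathbb E_W[X_k\mid X_j=0]=\frac{\mathrm{Cov}_W(X_j,X_k)}{\mathrm{Var}_W(X_j)}.$$
The regularizer and the maximum covariate imbalance of Kuang et al. (2018) are
$$\mathcal L(W)=\sum_{j,k}\Gamma_{jk}(W)^2,\qquad \alpha(W)=\max_{j,k}|\Gamma_{jk}(W)|.$$
We set both to $+\infty$ if some column is constant under $W$. They vanish exactly when the columns are nonconstant and pairwise independent. Let
$$\mathcal W(\tau,\kappa)=\{W:\ \tau\le\mathbb E_WX_j\le1-\tau\ \text{for all }j,\quad n\|W\|_2^2\le\kappa\}.$$
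We call $\tau$ the *overlap*. It concerns marginals only. The second condition is the variance constraint of Kuang et al., and it is vacuous when $\kappa=n$.

**Problem 1 (Global Balancing).** **Given** $\mathbf X$, $\theta\in[0,1]$, $\epsilon,\tau\in(0,1/2]$ and $\kappa\in[1,n]$ such that some $W^*\in\mathcal W(\tau,\kappa)$ has $\alpha(W^*)\le\theta$, **find** weights $W$ with $\alpha(W)\le\theta+\epsilon$.

### 3.2 Noisy Global Balancing Algorithm

To *tilt* $W$ by $\psi\in\mathbb R^n$ is to replace $W_i$ by $W_ie^{\psi_i}/\mathbb E_We^\psi$. Let $f$ be a real function of the row, and let $z$ be a vector-valued function with $\mathbb E_Wz=0$. A *small step* with $(f,z)$ tilts by
$$\psi=-\eta f+\sqrt\eta\,\langle\xi,z\rangle,$$
where $\xi$ is a vector of fresh uniform signs.

Set $\lambda=128K(\epsilon,\tau)$, so that $\lambda\ge1$. Let $M$ be a sufficiently large polynomial in $n,p,1/\epsilon,1/\tau$ that bounds $\lambda$ and all the values $|f_i|$ and $\|z_i\|_1$ below. Put $\eta=M^{-14}$ and $H=\lceil32(1+\log\kappa)/\eta\rceil$.

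**Algorithm 1 (one run).** Start from uniform weights. At times $0,\dots,H$, apply the first rule that fits.

1. If some $T\in\{X_j,1-X_j\}$ has $\mathbb E_WT<\tau/2$, take a small step with $f=-2T/\tau$ and $z=0$.
2. If $n\|W\|_2^2>2\kappa$, take a small step with $f_i=2nW_i$ and $z=0$.
3. If $\alpha(W)\le\theta+\epsilon$, return $W$.
4. Choose $j,k$ with $|\Gamma_{jk}(W)|>\theta+\epsilon$. Choose $T\in\{X_j,1-X_j\}$ with $q:=\mathbb E_WT\le1/2$, and $X'\in\{X_k,1-X_k\}$ with $\mathrm{Cov}_W(T,X')>0$. Put $U=X'-\theta T-\mathbb E_W[X'-\theta T]$.
   - (a) If $q\ge\epsilon^2$, take a small step with
   $$f=\frac{(T-q)U}{\epsilon q},\qquad z=\frac14\Big(\frac{T-q}{\sqrt q}+U\Big).$$
   - (b) If $q<\epsilon^2$, then with probability $\lambda\eta/16$ tilt by $\epsilon U/4$ (a *jump*). Otherwise take a small step with
   $$f=\frac{T(U-\epsilon/4)}{\epsilon q},\qquad z=\frac{T-q}{2\sqrt q}.$$

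The term $-\eta f$ reduces the detected imbalance. It moves toward $W^*$ when the current means are close to those of $W^*$. When they are far, the noise has a chance of correcting them.

## 4. Theoretical Analysis

We bound the success probability of the algorithm, then show that its exponent cannot be improved, and finally consider exact balance.

### 4.1 Analysis on Upper Bound

Fix $W^*$ and write $\mathbb E^*=\mathbb E_{W^*}$. A tilt by $\psi$ decreases $\mathrm{KL}(W^*\|W)$ by exactly
$$G=\mathbb E^*\psi-\log\mathbb E_We^\psi .$$

**Lemma 1.** *A small step satisfies $\mathbb E e^{\lambda G}=1+\lambda\eta\,\mathcal D+O(\eta/M)$, with an absolute implied constant, where*
$$\mathcal D=\mathbb E_Wf-\mathbb E^*f+\tfrac\lambda2\|\mathbb E^*z\|_2^2-\tfrac12\mathbb E_W\|z\|_2^2 .$$

*Proof.* We have $\|\psi\|_\infty\le2M\sqrt\eta$ and $\log\mathbb E_We^\psi=\mathbb E_W\psi+\frac12\mathrm{Var}_W\psi+O(\|\psi\|_\infty^3)$. Hence
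$$G=\sqrt\eta\,\langle\xi,\mathbb E^*z\rangle+\eta\big(\mathbb E_Wf-\mathbb E^*f-\tfrac12\mathbb E_W\langle\xi,z\rangle^2\big)+O(M^3\eta^{3/2}).$$
Expand $e^{\lambda G}$ to second order and average over $\xi$. The error is $O(M^6\eta^{3/2})=O(\eta/M)$. ∎

**Lemma 2.** *Conditionally on the past, every update in Algorithm 1 satisfies $\mathbb E e^{\lambda G}\ge e^{\lambda\eta/32}$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Problem 1 can be solved with probability at least $0.9$, with an output in $\mathcal W(\tau/2,2\kappa)$, in time*
$$\kappa^{128K(\epsilon,\tau)}\,\mathrm{poly}(n,p,1/\epsilon,1/\tau).$$

*Proof.* Let $W^{(s)}$ be the weights at time $s$, and put $\Phi_s=\exp(-\lambda\,\mathrm{KL}(W^*\|W^{(s)}))\le1$. Jensen's inequality gives $\mathrm{KL}(W^*\|W^{(0)})\le\log(n\|W^*\|_2^2)$, so $\Phi_0\ge\kappa^{-\lambda}$.

Let $S$ be the time at which the run returns, or $\infty$ if it does not. By Lemma 2, $e^{-\lambda\eta(s\wedge S)/32}\Phi_{s\wedge S}$ is a submartingale. Therefore
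$$\kappa^{-\lambda}\le\Pr(S\le H)+e^{-\lambda\eta H/32}\le\Pr(S\le H)+\tfrac12\kappa^{-\lambda}.$$
Each run takes polynomial time, and $\lceil6\kappa^\lambda\rceil$ independent runs suffice. Rules 1–3 ensure that any returned weights have the stated properties. ∎

The same analysis applies to the regularizer, with an error much smaller than the one implied by $\sqrt{\mathcal L}\le p\alpha$.

**Proposition 4.** *Given $\vartheta$ such that some $W^*\in\mathcal W(\tau,\kappa)$ has $\sqrt{\mathcal L(W^*)}\le\vartheta$, one can find $W\in\mathcal W(\tau/2,2\kappa)$ with*
$$\sqrt{\mathcal L(W)}\le(1+\epsilon)\vartheta+\epsilon\sqrt p,$$
*with probability at least $0.9$, in time $\kappa^{8/(\epsilon\tau)}\mathrm{poly}(n,p,1/\epsilon,1/\tau)$.*

*Proof.* See Appendix B. ∎

### 4.2 Analysis on Lower Bound

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). The bounded-occurrence form below follows from the usual form by the linear-size reduction of Papadimitriou and Yannakakis (1991).

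**Assumption 1 (Gap-ETH).** There are constants $\gamma,c_0,d>0$ with the following property. Consider 3-CNF formulas with $J$ clauses in which each variable occurs at most $d$ times. No randomized algorithm running in time $O(2^{c_0J})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma J$ clauses.

We will sometimes code a binary column by $\pm1$. For such columns $A,A'$ and a $\{0,1\}$ column $Z$, the definition of $\Gamma$ gives
$$\Gamma_{A,A'}=\frac{\mathrm{Cov}(A,A')}{\mathrm{Var}(A)},\qquad|\mathrm{Cov}(A,A')|\le\alpha,\qquad\big|\mathbb E[A\mid Z=1]-\mathbb EA\big|\le2\alpha.\tag{1}$$

The first tool imposes linear equations on the weights. A *test* is a function $g$ of the row with values in $[-1,1]\cap\Lambda^{-1}\mathbb Z$, where $\Lambda$ is an integer common to all tests.

**Lemma 5.** *Given finitely many tests, one can append $8\Lambda$ columns per test, computed from the row and from independent auxiliary randomness, so that the following hold.*

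1. *Every law on the extended rows satisfies $|\mathbb Eg|\le3\alpha$ for every test $g$.*
2. *If the original columns are pairwise independent and every test has mean zero, then all columns are pairwise independent, and the new ones are unbiased.*

*Proof.* For $s\in\{0,\dots,2\Lambda-1\}$, let $g_s=1$ if $s<\Lambda(1+g)$, and $g_s=-1$ otherwise. The average of $g_s$ over $s$ is $g$. Draw a uniform shift $\iota$ modulo $2\Lambda$. For each $(g,s)$, draw a uniform pair of signs $(a,b)$ and append the columns
$$a,\qquad b,\qquad ab,\qquad a\,g_{s+\iota}.$$
It is enough that the pairs $(a,b)$ be pairwise independent.

Under any law,
$$\mathrm{Cov}(ab,b)+\mathbb E[ab]\,\mathrm{Cov}(ab,a)=\mathbb E[a]\,\mathrm{Var}(ab).$$
By (1), $|\mathbb Ea|\le2\alpha$. Hence
$$|\mathbb Eg_{s+\iota}|\le|\mathrm{Cov}(a,a\,g_{s+\iota})|+|\mathbb Ea|\le3\alpha.$$
Averaging over $s$ proves the first claim.

For the second, each new column has mean zero. The product of a new column with any other column contains an unbiased sign independent of the remaining factor, except for $a\cdot a\,g_{s+\iota}$. That product has mean $\mathbb Eg=0$. ∎

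The second tool turns a law into a small data set. For laws $P^*\ll P_0$ on $\{0,1\}^p$, put $\chi=\mathbb E_{P_0}(dP^*/dP_0)^2$. Call $P^*$ *$(r,\pi)$-local* if each column is a function of at most $r$ members of a family of independent finite random variables whose atoms have probability at least $\pi$.

**Lemma 6.** *Let $P^*$ be pairwise independent with nonconstant columns, and draw $n$ independent rows from $P_0$. Each statement below holds with probability at least $0.9$.*

1. *If $P^*$ is $(r,\pi)$-local and $n\ge C_{r,\pi}\,p^2\chi\log(2\chi)$, then some weights have $\alpha=0$ and the same column means as $P^*$.*
2. *If the column means of $P^*$ lie in $[2\tau,1-2\tau]$ and $n\ge2\cdot10^4p^2\chi/(\epsilon\tau)^2$, then some $W\in\mathcal W(\tau,n)$ has $\alpha(W)\le\epsilon$.*

*Proof.* See Appendix C. ∎

The main construction encodes a formula at a cost of $O(1/K)$ in $\log\chi$ per clause.

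**Lemma 7.** *There are constants $C_1,\epsilon_0>0$, depending only on $\gamma$ and $d$, with the following property. Fix rational $\epsilon\le\epsilon_0$ and $\tau\le1/4$. From a formula with $J$ clauses, $J$ sufficiently large, one can construct in polynomial time a sampler for a law $P_0$ on $\{0,1\}^p$, with $p=\mathrm{poly}(J)$, such that:*

1. *If the formula is satisfiable, some pairwise independent $P^*\ll P_0$ has column means in $[\tau,1-\tau]$ and $\chi\le e^{C_1J/K}$. It is $(r,\pi)$-local with $r,\pi$ independent of the formula.*
2. *If every assignment violates at least $\gamma J$ clauses, every law on the support of $P_0$ has $\alpha>\epsilon$.*

*Proof.* See Appendix D. ∎

**Theorem 8.** *Under Assumption 1, there are $c,\epsilon_0>0$ such that, for all fixed rational $\epsilon\le\epsilon_0$ and $\tau\le1/4$, no randomized algorithm solves Problem 1 in time*
$$O\big((n+p)^{cK(\epsilon,\tau)}\big).$$
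*This holds for $\theta=0$, and with no restriction on the overlap or variance of the output.*

*Proof.* Draw $n=e^{C_1J/K}\mathrm{poly}(J)$ rows from the law in Lemma 7. Run the supposed algorithm with $\theta=0$ and $\kappa=n$ for its allotted time, and accept if its output has $\alpha\le\epsilon$.

For a satisfiable formula, Lemma 6(1) shows that the promise of Problem 1 holds with probability at least $0.9$. In the other case we never accept. The total time is $e^{O(c+1/K)J}\mathrm{poly}(J)$, where the implied constant in the exponent does not depend on $\epsilon$ or $\tau$. Since $K\ge(\log2)/\epsilon$, small enough $c$ and $\epsilon_0$ contradict Assumption 1. ∎

Since $K\to\infty$ as $\tau\to0$, there is no polynomial-time algorithm at fixed small accuracy without an overlap condition. The next result makes this quantitative.

**Corollary 9.** *Fix rational $\epsilon\le\epsilon_0$. Problem 1 with $\tau\ge1/n$ can be solved in time $n^{O(\log n)}\mathrm{poly}(p)$. Under Assumption 1, it cannot be solved in time $(n+p)^{o(\log(n+p))}$.*

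*Proof.* See Appendix E. ∎

### 4.3 Analysis on Exact Balancing

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

**Theorem 10.** *Deciding whether a binary matrix admits weights with $\mathcal L(W)=0$ is $\exists\mathbb R$-complete. It remains hard under the promise that, if such weights exist, some lie in $\mathcal W(1/4,2)$.*

*Proof.* See Appendix F. ∎

## 5. Optimization and Discussion

### 5.1 Numerical Precision

Changing $\psi$ by at most $\eta/1000$ in each coordinate changes $G$ by at most $\eta/500$. The proof of Lemma 2 leaves more room than this. The weights can therefore be stored as rational numbers with polynomially many bits, and Theorem 3 holds in the bit model. If $\theta$ is unknown, a search over multiples of $\epsilon$ finds a suitable value.

### 5.2 Deep Balancing and Prediction Loss

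The proof of Lemma 2 uses only that $X'$ takes values in $[0,1]$. Theorem 3 thus remains valid, with the same exponent, when each feature must balance any given list of $[0,1]$-valued functions. This covers interactions, and the sigmoid features $\phi(\mathbf X_{\cdot,-j})$ of deep global balancing for a fixed encoder.

For a fixed predictor with losses $\ell_i\in[0,1]$, one can also impose a budget on $\mathbb E_W\ell$ that $W^*$ satisfies. Whenever the budget is exceeded by more than $\epsilon$, take a small step with $f=\ell/\epsilon$ and $z=0$. This step has $\mathcal D\ge1$.

### 5.3 Limitations

We do not optimize the encoder or the predictor jointly with the weights. The matching bounds concern $\alpha$, and we do not claim that the exponent in Proposition 4 is optimal. The constants are not intended for practical use.

## 6. Conclusion

We studied the cost of computing global balancing weights. Under Gap-ETH, the optimal exponent at accuracy $\epsilon$ and overlap $\tau$ has order $\epsilon^{-2}\log(1+\epsilon/\sqrt\tau)$. Overlap and a bound on the variance of the weights are usually imposed for statistical reasons. They also control computation: overlap sets the exponent, and the variance bound sets its base.

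## Appendix A. Proof of Lemma 2

By Lemma 1, it suffices to prove $\mathcal D\ge1/16$ for rules 1, 2 and 4(a). For rule 4(b), let $G'$ be the decrease in relative entropy under the jump. Mixing the two updates gives
$$\mathbb Ee^{\lambda G}=1+\lambda\eta\Big(\mathcal D+\frac{e^{\lambda G'}-1}{16}\Big)+O(\eta/M),$$
so it suffices to bound the bracket below by $1/16$. In every case we then have $\mathbb Ee^{\lambda G}\ge1+\lambda\eta/20\ge e^{\lambda\eta/32}$ for large $M$.

**Rules 1 and 2.** In rule 1, $\mathcal D=2(\mathbb E^*T-\mathbb E_WT)/\tau\ge1$. In rule 2,
$$\mathcal D=2n(\|W\|_2^2-\langle W,W^*\rangle)\ge n(\|W\|_2^2-\|W^*\|_2^2)\ge1.$$

In rule 4 we have $\tau/2\le q\le1/2$. The inequalities $|\Gamma_{jk}(W)|>\theta+\epsilon$ and $|\Gamma_{jk}(W^*)|\le\theta$ give
$$\mathrm{Cov}_W(T,U)>\epsilon q/2,\qquad\mathrm{Cov}_{W^*}(T,U)\le0.\tag{2}$$
The values of $U$ lie in an interval of length at most two, so $\mathbb E_WU^2\le1$. Write $\Delta_T=\mathbb E^*T-q$ and $\Delta_U=\mathbb E^*U$.

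**Rule 4(a).** By (2), $\mathbb E_Wf-\mathbb E^*f\ge\frac12-\Delta_T\Delta_U/(\epsilon q)$. Also $\mathbb E_Wz^2\le1/4$, and
$$(\mathbb E^*z)^2=\frac1{16}\Big(\frac{\Delta_T}{\sqrt q}+\Delta_U\Big)^2\ge\frac{(\Delta_T\Delta_U)_+}{4\sqrt q}.$$
Thus $\mathcal D\ge3/8$ provided that $\lambda\ge8/(\epsilon\sqrt q)$. Since $q\ge\max(\epsilon^2,\tau/2)$ and $\log(1+u)\ge(\log2)\min(1,u)$, we have $8/(\epsilon\sqrt q)\le17K\le\lambda$.

**Rule 4(b).** Put $r=\mathbb E^*T/q\ge0$ and $x=\Delta_U/\epsilon$. By (2), $\mathbb E_Wf\ge1/4$ and $\mathbb E^*f\le r(x-1/4)$. Moreover $\mathbb E_Wz^2\le1/4$ and $(\mathbb E^*z)^2=q(r-1)^2/4$. The bracket is therefore at least
$$\frac1{16}-r\Big(x-\frac14\Big)+\frac{\lambda q}8(r-1)^2+\frac{e^{\lambda G'}}{16}.\tag{3}$$
If $x\le1/4$, we are done.

Suppose that $x>1/4$. Hoeffding's lemma gives $G'\ge\epsilon^2(x/4-1/32)\ge\epsilon^2x/8$. By the arithmetic–geometric mean inequality,
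$$r\Big(x-\frac14\Big)\le x+(r-1)x\le x+\frac{\lambda q}8(r-1)^2+\frac{2x^2}{\lambda q}.$$
In view of (3), it remains to prove
$$e^{\lambda\epsilon^2x/8}\ge16x+\frac{32x^2}{\lambda q}.\tag{4}$$
Put $y=\epsilon^2/q>1$ and $u=4x>1$. Using $(1+s)^4\ge16s^2$ and $q\ge\tau/2$,
$$\lambda\epsilon^2=128\log(1+\epsilon/\sqrt\tau)\ge32\log(16\epsilon^2/\tau)\ge32\log(8y)\ge64.$$
The left side of (4) is at least $(8y)^u\ge8y\cdot8^{u-1}\ge8yu^2$. The right side is at most $4u+u^2y/32\le5yu^2$. ∎

## Appendix B. Proof of Proposition 4

We may assume $\vartheta\le p$. Set $\lambda=8/(\epsilon\tau)$, keep rules 1 and 2, and return $W$ once it meets the stated bound. By the proof of Theorem 3, it suffices to give a polynomially bounded small step with $\mathcal D\ge1/16$ in the remaining case.

Let $\mu$ and $\Sigma$ be the mean and covariance of $X$ under $W$. Put $D_j=\Sigma_{jj}\in[\tau/4,1/4]$ and $D=\mathrm{diag}(D_j)$. Let $\ell=\|\Gamma(W)\|_F$, so that $e:=\ell-\vartheta>\epsilon(\vartheta+\sqrt p)$. Put $V=\Gamma(W)/\ell$ and $v_j=\sum_kV_{jk}^2$, so that $\sum_jv_j=1$. Let $A$ be the symmetric part of $D^{-1}V$. Then $\langle A,\Sigma\rangle=\ell$.

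Use stars for quantities under $W^*$, and put $\Delta=\mu^*-\mu$ and $r_j=D_j^*/D_j$. By the Cauchy–Schwarz inequality,
$$\langle A,\Sigma^*\rangle=\sum_{j,k}V_{jk}r_j\Gamma^*_{jk}\le\vartheta\Big(\sum_jv_jr_j^2\Big)^{1/2}\le\frac\vartheta2\Big(1+\sum_jv_jr_j^2\Big).$$
Since $D_j^*-D_j=(1-2\mu_j)\Delta_j-\Delta_j^2$ and $|D_j^*-D_j|\le|\Delta_j|$,
$$r_j^2\le1+2(1-2\mu_j)\Delta_j/D_j+\Delta_j^2/D_j^2.$$
With $A_+$ the positive part of $A$, define
$$F=(X-\mu)^\top A(X-\mu)-\vartheta\sum_j\frac{v_j(1-2\mu_j)}{D_j}(X_j-\mu_j),\qquad Q=A_++\frac\vartheta2\,\mathrm{diag}\Big(\frac{v_j}{D_j^2}\Big).$$
The preceding inequalities give $\mathbb E_WF=\ell$ and $\mathbb E^*F\le\vartheta+\Delta^\top Q\Delta$.

Finally, $\|A\|_F\le4/\tau$ and $\|\Sigma\|_F\le(\sqrt p+\ell)/4$, so
$$\mathrm{tr}(Q\Sigma)\le\frac{\sqrt p+\ell+2\vartheta}{\tau}\le\frac{4e}{\epsilon\tau}=\frac{\lambda e}2.$$
Take $f=F/e$ and $z=\sqrt{2/(\lambda e)}\,Q^{1/2}(X-\mu)$. The terms containing $\Delta^\top Q\Delta$ cancel in the lower bound for $\mathcal D$, leaving $\mathcal D\ge1/2$. ∎

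## Appendix C. Proof of Lemma 6

**Part 1.** Let $\mathcal F$ be the span of $1$, the $X_j$ and the $X_jX_k$. Its members are sums of functions of at most $2r$ independent variables. By hypercontractivity on finite product spaces (O'Donnell, 2014, Chapter 10), $\|f\|_4\le B\|f\|_2$ under $P^*$ for all $f\in\mathcal F$, where $B$ depends only on $r$ and $\pi$.

If $f$ has mean zero and is not identically zero under $P^*$, Hölder's inequality gives
$$\frac{\|f\|_2}{2B^2}\le\frac{\|f\|_1}2=\mathbb Ef_+\le\|f\|_2\,P^*(f>0)^{1/2}.$$
By Cauchy–Schwarz, the set $\{f>0\}\cap\mathrm{supp}\,P^*$ has $P_0$-measure at least $\zeta=1/(16B^8\chi)$. These sets form a family of VC dimension at most $p^2+1$. By the net theorem of Haussler and Welzl (1987), $O(p^2\zeta^{-1}\log(1/\zeta))$ samples meet all of them with probability at least $0.9$.

On this event, consider the sampled rows in $\mathrm{supp}\,P^*$. The vector of first and second moments of $P^*$ lies in the convex hull of their moment vectors. Otherwise a separating hyperplane would give a mean-zero $f\in\mathcal F$ that is negative on all these rows, a contradiction. The convex coefficients are the required weights.

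**Part 2.** Let $h=dP^*/dP_0$, and take $W_i$ proportional to $h(x_i)$, where $x_i$ is the $i$th row. For $f\in\{1,X_j,X_jX_k\}$, the average $n^{-1}\sum_ih(x_i)f(x_i)$ has mean $\mathbb E_{P^*}f$ and variance at most $\chi/n$. By Chebyshev's inequality, with probability at least $0.9$ all these averages are within $\zeta=\epsilon\tau/24$ of their means.

After normalization, the moments are accurate to $4\zeta$ and the covariances to $12\zeta$. Thus the overlap is at least $\tau$, each variance is at least $\tau/2$, and $\alpha(W)\le24\zeta/\tau=\epsilon$. ∎

## Appendix D. Proof of Lemma 7

Put $C=\lceil5000/\gamma\rceil$ and $\epsilon_0=1/(16C)$. To meet divisibility conditions, we add clauses on fresh variables. This at most doubles $J$ and leaves a gap of at least $\gamma/2$.

For nonnegative numbers $m_j$ with sum at most one, let $\Pi(m)$ be the following law on binary vectors with at most two ones, identified with their supports:
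$$\Pi(\{j,k\})=m_jm_k,\qquad\Pi(\{j\})=m_j\Big(1-\sum_{k\ne j}m_k\Big),\qquad\Pi(\emptyset)=1-\sum_jm_j+\sum_{j<k}m_jm_k.$$
Its coordinates are pairwise independent, with means $m_j$.

In both constructions we append the columns of Lemma 5, using fully independent auxiliary variables. These have the same law under $P_0$ and $P^*$, so they do not change $\chi$. For fixed $\epsilon$ and $\tau$, each test involves a bounded number of variables and has a bounded denominator. This gives locality and $p=\mathrm{poly}(J)$.

### D.1 The case $\tau\ge\epsilon^2$

**Parameters.** Put
$$k=\min\Big\{\Big\lfloor\frac1{2\sqrt\tau}\Big\rfloor,\Big\lfloor\frac1{16C\epsilon}\Big\rfloor\Big\},\qquad N=k^2,\qquad m=\frac1{2N}.$$
Choose a rational $\delta>0$ with $Ck\epsilon\le\delta^2\le4Ck\epsilon$, and put $\beta=\delta/k$. Then $\delta\le1/2$, $\delta\beta\ge C\epsilon$ and $m/2\ge\tau$. Since $\tau\ge\epsilon^2$, we also have $\beta^2=O(\epsilon\sqrt\tau)=O(1/K)$.

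**Columns.** Give each clause five signs $\sigma_j$: the truth values of its three literals, and two slack signs. The clause is satisfied exactly when the slack signs can be chosen so that the five sum to $1$. Divide the $5J$ indices into *windows* of size $N$.

For a satisfying assignment, define $P^*$ as follows. Take independent signs $A_j$ with means $\beta\sigma_j$. Independently in each window, draw $(Z_j)$ from $\Pi$ with means $m(1+\delta\sigma_j)$. Define $P_0$ in the same way with $\sigma=0$.

**Tests.** We use the following tests.

- For two occurrences of a variable, $(A_j-A_{j'})/2$ if the literals agree, and $(A_j+A_{j'})/2$ if they are opposite.
- For each clause, $\frac16(\sum_jA_j-\beta)$, summed over its five indices.
- For each window and each $s\in\{\pm1\}^N$,
$$\frac13\sum_js_j\Big(\frac{Z_j-m}k-mA_j\Big)\qquad\text{and}\qquad\frac13\sum_js_j\big((Z_j-m)A_j-m\delta\beta\big).$$

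All tests lie in $[-1,1]$, because a window contains at most two ones among its $Z_j$.

**Satisfiable formulas.** Every test has mean zero under $P^*$. Hence all columns are pairwise independent, and their means lie in $[\tau,1-\tau]$.

Each $A_j$ contributes a factor $1+\beta^2$ to $\chi$. The formulas for $\Pi$ show that the density of each window is within $3\delta$ of $1$, so a window contributes at most $1+9\delta^2$. Thus
$$\log\chi\le5J\beta^2+45J\delta^2/N=50J\beta^2=O(J/K).$$

**Decoding.** Suppose that a law on the support of $P_0$ has $\alpha\le\epsilon$. Under this law, write $\mathbb EZ_j=m(1+\delta a_j)$ and $\mathbb EA_j=\beta y_j$. Apply Lemma 5 to the first window test, with the maximizing signs $s$. This gives
$$\frac1N\sum_j|a_j-y_j|\le\frac{18\alpha}\beta\le\frac{18}C.$$
By (1), $\sum_j|\mathrm{Cov}(Z_j,A_j)|\le2\alpha\sum_j\mathbb EZ_j\le4\alpha$. The second window test therefore gives
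$$\frac1N\sum_j|a_jy_j-1|\le\frac{26\alpha}{\delta\beta}\le\frac{26}C.$$
Call $j$ *decided* if $|a_j-y_j|+|a_jy_j-1|\le1/10$. At most a $440/C$ fraction of the indices are undecided. A decided index has $|y_j^2-1|\le(1+|y_j|)/10$, and hence $\big||y_j|-1\big|\le1/10$.

The occurrence tests give $|y_j\mp y_{j'}|\le6/C$. So the signs of the decided occurrences define a consistent assignment. The clause tests give $|\sum_jy_j-1|\le18/C$. If all five indices of a clause are decided and its literals are all false, then $\sum_jy_j\le-2.7+2.2<0$, a contradiction. The assignment therefore violates at most a $2200/C<\gamma/2$ fraction of the clauses.

### D.2 The case $\tau<\epsilon^2$

**Parameters.** Put
$$\beta=C\epsilon,\qquad t=\lfloor\log_{16}(\beta^2/\tau)\rfloor-1,\qquad R=8^t,\qquad N=\lceil t/\beta^2\rceil,\qquad\rho=\frac1{4NR}.$$
Then $t\ge1$ and $\beta^2/t=O(1/K)$. Moreover $8NR\le16^{t+1}/\beta^2\le1/\tau$, so $\rho\ge2\tau$.

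**The graph.** Divide the clauses into *bundles* of size $t$, and the bundles into windows of size $N$. A bundle $\mathcal B$ has one vertex for each assignment to its variables that satisfies all its clauses. Let $R_{\mathcal B}\le R$ be the number of these vertices. If it is zero, the formula is unsatisfiable, and we output a law with a constant column.

Join two vertices in different bundles if their assignments conflict. Every degree is at most $3tdR$. A satisfying assignment selects one vertex in each bundle, and no two selected vertices are adjacent.

**Columns.** For a satisfying assignment, define $P^*$ as follows.

- Take independent signs $A_v$ with mean $\nu_v=\beta$ if $v$ is selected, and $\nu_v=-\beta$ otherwise.
- Independently in each window, draw $(Z_v)$ from $\Pi$, with mean $1/(2N)$ at selected vertices and $\rho$ at the others. These means sum to at most $3/4$.
- Given the $A_v$, draw an independent bit $B_{vv'}$ for each edge, equal to $1$ with probability $\rho\,r_{vv'}$, where
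$$r_{vv'}=1-\frac{(A_v-\nu_v)(A_{v'}-\nu_{v'})}{(1-\nu_v)(1-\nu_{v'})}.$$

At the sign patterns $(+,+)$, $(+,-)$, $(-,+)$, $(-,-)$, the values of $r_{vv'}$ are
$$0,\qquad\frac2{1-\nu_{v'}},\qquad\frac2{1-\nu_v},\qquad\frac{-2(\nu_v+\nu_{v'})}{(1-\nu_v)(1-\nu_{v'})}.\tag{5}$$
They lie in $[0,4]$, since no edge joins two selected vertices. Define $P_0$ in the same way, but with every $\nu_v=-\beta$ and every $Z_v$ of mean $2\rho$.

**Tests.** Put $c_{\mathcal B}=\beta\big(\frac1{2N}-(R_{\mathcal B}-1)\rho\big)$, which lies in $[\frac\beta{4N},\frac\beta{2N}]$. For each set $\mathcal S$ of bundles in one window, use the test
$$\frac13\sum_{\mathcal B\in\mathcal S}\Big(\sum_{v\in\mathcal B}Z_vA_v-c_{\mathcal B}\Big)\in[-1,1].$$

**Satisfiable formulas.** The function $r_{vv'}-1$ is a multiple of a product of two independent centered variables. It is orthogonal to the constants, to every $A_u$, and to the corresponding function for every other edge. So each $B_{vv'}$ has mean $\rho$, and the columns $A,Z,B$ are pairwise independent. Every test has mean zero, and all column means lie in $[2\tau,1-2\tau]$. For locality, generate $B_{vv'}$ from $A_v,A_{v'}$ and four private bits, one for each sign pattern.

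We bound the three contributions to $\log\chi$.

- Each selected $A_v$ contributes at most $4\beta^2/(1-\beta^2)\le6\beta^2$. The other $A_v$ contribute nothing.
- Each window has density at most $R^2$, by the formulas for $\Pi$. This contributes at most $2(\log R)/N\le5\beta^2$ per bundle.
- Only edges at selected vertices have different conditional laws. Let $r$ and $r^0$ be the values (5) under $P^*$ and $P_0$. Then $r\le3r^0$ and $r^0\le2$. Conditionally on the signs, such an edge contributes a factor of $1$ if $r^0=0$, and otherwise
$$\frac{(\rho r)^2}{\rho r^0}+\frac{(1-\rho r)^2}{1-\rho r^0}\le1+16\rho.$$
The contribution per bundle is at most $48tdR\rho\le12d\beta^2$.

There are $J/t$ bundles, so
$$\log\chi\le(11+12d)\beta^2J/t=O(J/K).\tag{6}$$

**Decoding.** Suppose that a law on the support of $P_0$ has $\alpha\le2\epsilon$. Call $v$ *active* if $\mathbb EA_v>2\alpha$. On every row with $B_{vv'}=1$, we have $A_v+A_{v'}\le0$ by (5). Hence (1) gives $\mathbb EA_v+\mathbb EA_{v'}\le4\alpha$, and no two active vertices are adjacent.

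In a given window, let $\mathcal S$ be the set of bundles with no active vertex. For their vertices, (1) gives $\mathbb E[Z_vA_v]\le4\alpha\,\mathbb EZ_v$. These bounds sum to at most $8\alpha$. The test for $\mathcal S$ then gives
$$\frac{|\mathcal S|\beta}{4N}\le8\alpha+9\alpha,\qquad\text{so}\qquad\frac{|\mathcal S|}N\le\frac{136}C<\frac\gamma2.$$
Choose one active vertex from every other bundle, in every window. Their assignments are consistent, and together they violate less than a $\gamma/2$ fraction of the clauses. ∎

## Appendix E. Proof of Corollary 9

The upper bound is Theorem 3.

For the lower bound, use the construction of Appendix D.2 with $t=\lfloor\beta\sqrt J/2\rfloor$ and $\tau=\rho/2$. A window contains $Nt\le J/2$ clauses, so padding at most doubles $J$. There are $2^N=2^{O(\sqrt J)}$ tests per window. The numbers $R$, $\Lambda$, $p$ and $1/\tau$ are all $2^{O(\sqrt J)}$, and so is $\chi$ by the first inequality in (6).

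Take $n=2^{O(\sqrt J)}$ as in Lemma 6(2), so that $n\ge1/\tau$. For a satisfiable formula, the promise of Problem 1 holds with $\theta=\epsilon$ and $\kappa=n$, with probability at least $0.9$. In the other case, the decoding argument excludes all weights with $\alpha\le2\epsilon$. An algorithm running in time $(n+p)^{o(\log(n+p))}=2^{o(J)}$ would contradict Assumption 1. ∎

## Appendix F. Proof of Theorem 10

Exact balance is a system of quadratic equations and linear inequalities in $W$, so the problem is in $\exists\mathbb R$.

Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$. Replace each range condition by $(2x-1)(2-x)=2s^2$, with a new variable $s$. Introduce an equal copy of each variable to make all equations multilinear. Every solution of the resulting system, in $N\ge4$ variables, lies in $[-2,2]^N$.

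Substitute $2N\nu_j$ for the $j$th variable. We obtain multilinear equations $P_l(\nu)=0$ of degree at most two, with polynomially bounded integer coefficients. Every solution satisfies $|\nu_j|\le1/N$.

Take as rows a multiset $\Omega\subset\{\pm1\}^N$ whose uniform law has unbiased, 4-wise independent coordinates. Such a multiset of polynomial size can be constructed in polynomial time (Alon et al., 1986). Append the columns of Lemma 5 for the tests $P_l/\Lambda$, where $\Lambda$ bounds the absolute coefficient sums. Take the auxiliary signs from a second 4-wise independent multiset, and list all combinations of rows, shifts and auxiliary signs. The matrix has polynomial size.

Given a solution $\nu$, weight $y\in\Omega$ by the density
$$h(y)=1+\sum_j\nu_jy_j+\sum_{j<k}\nu_j\nu_ky_jy_k=\frac{(1+\langle\nu,y\rangle)^2+1-\|\nu\|_2^2}2\ge0,$$
and leave the auxiliary variables uniform. By 4-wise independence, $y_j$ has mean $\nu_j$ and $y_jy_k$ has mean $\nu_j\nu_k$. Each test thus has mean $P_l(\nu)/\Lambda=0$, and Lemma 5 gives exact balance. These weights lie in $\mathcal W(1/4,2)$, since $|\nu_j|\le1/4$ and $\mathbb E_\Omega h^2\le1+\|\nu\|_2^2+\|\nu\|_2^4/2\le2$.

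Conversely, let $W$ balance the matrix exactly, and put $\nu=\mathbb E_Wy$. Pairwise independence and Lemma 5 give $P_l(\nu)=\mathbb E_WP_l(y)=0$ for every $l$. ∎
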